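# Sharp sketch sizes for truncated SVD regularization with a fixed number of passes and polynomially decaying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random vectors are needed to compute the rank-$k$ truncated SVD solution of a large ill-conditioned system in a fixed number of passes over the matrix. The singular values are assumed to be of order $j^{-\alpha}$, with spacings of order $j^{-\alpha-1}$. The error is measured relative to $\|b\|/\sigma_k$, in the worst case over the data $b$. For $\alpha>1/2$ and a fixed small tolerance, the two-pass randomized SVD needs a sketch of exact order $k^{1+1/(4\alpha+1)}$, whereas $O(k)$ vectors suffice for the corresponding Tikhonov solution. No adaptive two-pass method does better if each pass multiplies a block of vectors by a prescribed one of $A$ and $A^T$. If a pass may multiply by both, the optimal order drops to $k^{1+1/(6\alpha+1)}$, and we give an algorithm attaining it. Matching bounds are proved for every fixed number $q\ge2$ of passes, with no logarithmic loss.

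## 1. Introduction

Let $Ax=b$ be a discretized linear inverse problem, where $A\in\mathbb R^{m\times n}$, $m\ge n$, has the singular value decomposition (SVD) $A=U\Sigma V^T=\sum_j\sigma_ju_jv_j^T$. Its Tikhonov and truncated SVD (TSVD) solutions are

$$x_\mu=(A^TA+\mu^2I)^{-1}A^Tb,\qquad x_k=A_k^\dagger b=\sum_{j\le k}\frac{u_j^Tb}{\sigma_j}v_j .$$

We study problems with a finite degree of ill-posedness $\alpha>0$. For some $\kappa\ge1$, we assume throughout that

$$\kappa^{-1}\le j^\alpha\sigma_j\le\kappa\quad(j\le n),\qquad \kappa^{-1}\le j^{\alpha+1}(\sigma_j-\sigma_{j+1})\le\kappa\quad(j\le n/2).\tag{1}$$

Xiang and Zou [18] proposed replacing $A$ in both formulae by its randomized SVD (RSVD) $\tilde A=QQ^TA$. Here $Q$ is an orthonormal basis of the range of $A\Omega$, and $\Omega$ is Gaussian with $l$ columns. Only two passes over $A$ are needed. They tested both regularizations and proved an error estimate for the Tikhonov solution.

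For that solution, a constant oversampling factor is enough. The sketched solution $\hat x_\mu$ satisfies

$$(\tilde A^T\tilde A+\mu^2I)(x_\mu-\hat x_\mu)=(A-\tilde A)^T(b-Ax_\mu).$$

If $\alpha>1/2$, then $\|A-\tilde A\|=O(l^{-\alpha})$ with high probability [8]. At $\mu=\sigma_k$, the error relative to $\|b\|/\sigma_k$ is therefore $O((k/l)^\alpha)$.

We show that this conclusion cannot be extended to the TSVD, by the RSVD or by any other method using a fixed number $q$ of passes of $l$ matrix–vector products. Set $\nu=2q-2$ if each pass multiplies by one of $A$ and $A^T$, and $\nu=2q-1$ if it multiplies by both. For $\alpha\nu>1$, a small tolerance $\eta$, large $k$ and sufficiently large $n$, the optimal width is

$$l\asymp k\,(k/\eta^2)^{1/(2\alpha\nu+1)}.\tag{2}$$

Theorem 3 gives the precise statement. The lower bound holds even if the method knows $b$ and all the singular values, and chooses its vectors adaptively.

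The closest earlier results concern sufficient conditions. Boutsidis and Magdon-Ismail [3] approximate $x_k$ by subspace iteration, with a number of passes that is of order $k\log n$ under (1). Ito and Jin [9, theorem 4.2] bound the error of a related method by $\|A_k-\tilde A_k\|$, which itself depends on the gap at $k$. The angles between the leading singular subspace and the whole range of $Q$ are studied in [14, 17]. The TSVD also requires separating $u_k$ from $u_{k+1}$ inside that range. Gap-dependent bounds for this step are given in [14]. The Davis–Kahan theorem [5], applied to $\tilde A^T\tilde A$, gives an angle $O(k(k/l)^{2\alpha})$ and thus asks for $l\gtrsim k^{1+1/(2\alpha)}$. We reduce this gap-dependent term by a factor $\sqrt l$ and show that the resulting width is optimal.

Lower bounds are known for low-rank approximation and recovery [1, 7, 10] and for linear systems [6]. They do not yield (2), since a rank-$k$ approximation within a constant factor of the best one can be found without separating neighbouring singular vectors. To our knowledge, both halves of (2) are new.

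Section 2 describes the algorithms, section 3 estimates their errors, and section 4 proves the lower bound.

## 2. Algorithms and complexities

### 2.1. Methods with few passes

A *$q$-pass method of width $l$* is given $b$, $k$ and the singular values. In each pass it chooses $X\in\mathbb R^{n\times l}$ and $Y\in\mathbb R^{m\times l}$, as measurable functions of its input, its earlier answers and a random seed.

- A *two-sided* method receives both $AX$ and $A^TY$. For these methods $\nu=2q-1$.
- A *one-sided* method receives one of the two products, according to a schedule fixed in advance. For these methods $\nu=2q-2$.

All other computation is unrestricted and exact. We write

$$\rho=(k/l)^\alpha,\qquad \varepsilon=\frac{k}{\sqrt l}\,\rho^{\nu}.\tag{3}$$

The constants $c$, $C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $\kappa$ and $q$. The superscript $T$ never includes complex conjugation.

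### 2.2. Approximate TSVD solutions

Each algorithm produces, in factored form, a matrix $R\approx A_k^\dagger$ that does not depend on $b$. The first is the RSVD with power iterations [8]. For $q=2$ it is the TSVD method of [18].

**Algorithm 1** (one-sided, $q\ge2$).

1. Draw a standard Gaussian matrix $\Omega$ with $l$ columns.
2. Set $Y=(AA^T)^{(q-2)/2}A\Omega$ for even $q$, and $Y=(AA^T)^{(q-1)/2}\Omega$ for odd $q$.
3. Find an orthonormal basis $Q$ of the range of $Y$, and set $\tilde A=Q(Q^TA)$.
4. Return $R=\tilde A_k^\dagger$.

The second algorithm is a Nyström approximation of $\mathcal M=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. The advantage of generalized Nyström extraction for singular values was shown in [11]. An indefinite core matrix has to be stabilized, which is done by truncation in [12]. We use an imaginary shift, because it preserves an exact resolvent formula.

**Algorithm 2** (two-sided).

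1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{(m+n)\times l}$.
2. Set $Y=\mathcal M^{q-1}\Omega$ and $Z=\mathcal MY$.
3. Define $\tilde{\mathcal M}=Z(Y^TZ+\mathrm i\,l^{1-\alpha\nu}I)^{-1}Z^T$.
4. Let $\tilde{\mathcal M}_k^\dagger$ invert $\tilde{\mathcal M}$ on the invariant subspace of its $k$ eigenvalues of largest real part, and vanish on the complementary invariant subspace.
5. Return $R$, twice the real part of the lower left $n\times m$ block of $\tilde{\mathcal M}_k^\dagger$.

If step 4 is not well defined, the algorithm returns zero.

### 2.3. Computational complexity

Step 4 of algorithm 2 reduces to an $l\times l$ eigenproblem. Apart from the products with $A$ and $A^T$, both algorithms cost $O((m+n)l^2)$ flops. For a stored matrix, the two products of a two-sided pass can be formed in one sweep. Table 1 compares the two-pass methods.

**Table 1.** Two passes, with $\alpha>1/2$ and a fixed small tolerance.

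| Solution and method | Flops for the products | Width $l$ |
|---|---|---|
| Tikhonov with $\mu=\sigma_k$, RSVD | $4mnl$ | $O(k)$ |
| TSVD, algorithm 1 | $4mnl$ | $\asymp k^{1+1/(4\alpha+1)}$, optimal for one-sided methods |
| TSVD, algorithm 2 | $8mnl$ | $\asymp k^{1+1/(6\alpha+1)}$, optimal for two-sided methods |

## 3. Error estimates

In this section we assume that

$$\alpha\nu>1,\qquad k\ge2,\qquad n\ge5l,\qquad \mathcal E:=\varepsilon+\rho\log k\le c,\tag{4}$$

with $c$ sufficiently small. In particular, $l/k$ is large.

We call a random complex symmetric matrix $T$ *invariant* if $OTO^T$ has the same law as $T$ for every real orthogonal $O$. We begin with some standard facts.

**Lemma 1.** *Let $X$ be a standard Gaussian $d\times l$ matrix.*

*(a) If $d\ge l$, its singular values lie in $[\sqrt d-\sqrt l-u,\sqrt d+\sqrt l+u]$ with probability at least $1-2e^{-u^2/2}$.*

*(b) For fixed $D$, $\mathbb E\|DX\|\le\sqrt l\,\|D\|+\|D\|_F$.*

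*(c) If $d\le l$ and $W$ is fixed and complex symmetric, then $\mathbb E\|XWX^T-(\operatorname{tr}W)I\|\lesssim\sqrt{dl}\,\|W\|$.*

*(d) Let $T$ be invariant of order $d$, let $T'$ be a fixed principal submatrix of order $d'$, and let $u\ge1$. With probability at least $1-e^{-u}$,*

$$\|T'-d^{-1}(\operatorname{tr}T)I\|\lesssim\|T\|\sqrt{(d'+u)/d}.$$

**Proof.** Part (a) is [15, corollary 5.35], and (b) is [8, proposition 10.1]. For (c) and (d), treat the real and imaginary parts separately. The norm of a real symmetric matrix of order $r$ is at most twice the largest modulus of its quadratic form on a net of $9^r$ unit vectors. At each point of the net, use Bernstein's inequality for (c). For (d), conjugate $T$ by an independent Haar matrix and use concentration of the $2\|T\|$-Lipschitz function $x^TTx$ on the sphere. A union bound finishes both proofs. □

After scaling and an orthogonal change of basis, the two algorithms have a common form. Let $G$ have $l$ columns and independent $N(0,1/l)$ entries. For a diagonal matrix $M=\operatorname{diag}(t_j)$, put

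$$B=M^p,\quad \Lambda=M^{(p+1)/2},\quad Z=\Lambda G,\quad J=(G^TBG+\mathrm isI)^{-1},\quad \tilde M=ZJZ^T.\tag{5}$$

- For algorithm 1, take $M=l^{2\alpha}\operatorname{diag}(\sigma_j^2)$, $p=q-1$ and $s=0$. Then $\tilde M$ represents $l^{2\alpha}\tilde A^T\tilde A$.
- For algorithm 2, take $M=l^\alpha\operatorname{diag}(\sigma_1,\dots,\sigma_n,-\sigma_1,\dots,-\sigma_n,0,\dots,0)$, $p=2q-1$ and $s=1$. Then $\tilde M$ represents $l^\alpha\tilde{\mathcal M}$.

Set $t=(t_k+t_{k+1})/2$. In both cases,

$$t_j^p\asymp(l/j)^{\alpha\nu}\quad(j\le n),\qquad t^{-1}\lesssim\rho,\qquad \varepsilon\asymp kl^{-1/2}t^{-p}.$$

Choose the integer $h$ with $k/4<2^h\le k/2$. For $0\le i\le h$, define nested windows and their shells by

$$\mathcal I_i=\{k-2^i+1,\dots,k+2^i\},\qquad \mathcal S_i=\mathcal I_i\setminus\mathcal I_{i-1},\qquad \mathcal I_{-1}=\emptyset.$$

By (1), we have $t_j\asymp t$ and $|t_j-t|\asymp2^it/k$ on $\mathcal S_i$. Outside $\mathcal I_h$ we have $|t_j-t|\gtrsim t$. A subscript $w$ denotes restriction to $\mathcal I_h$. A subscript $o$ denotes the matrices (5) formed after deleting the indices in $\mathcal I_h$ from $M$ and from the rows of $G$.

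**Lemma 2.** *With probability at least $0.999$,*

$$\|J\|+\|ZJ\|+\|\tilde M-M\|\lesssim1,\qquad |\operatorname{tr}J|\gtrsim l.$$

*The same statement holds for the matrices with subscript $o$.*

**Proof.** Let subscript 1 denote the indices belonging to singular values $\sigma_j$ with $j\le l/8$. There are at most $l/4$ of them. Let subscript 2 denote the other indices. Then $\|M_1^{-1}\|+\|M_2\|\lesssim1$, and $\operatorname{tr}|B_2|\lesssim l$ because $\alpha\nu>1$.

By lemma 1(a) and (b), the following hold with the stated probability. The matrix $G_1$ has a right inverse $G_1^\dagger$ of norm $O(1)$, and $\||B_2|^{1/2}G_2\|\lesssim1$. If $s=0$, the rows $l<j\le5l$ give $G^TBG\succeq cI$. Hence $\|J\|\lesssim1$ for both values of $s$. Also $Z_2$ and $E=G_2^TB_2G_2+\mathrm isI$ have norm $O(1)$.

The matrix $G^TBG$ is a bounded matrix plus one of rank at most $l/4$. At least $3l/4$ of its eigenvalues $\lambda$ are therefore $O(1)$. Summing $1/\lambda$ if $s=0$, and $\operatorname{Im}(\lambda+\mathrm i)^{-1}$ if $s=1$, gives $|\operatorname{tr}J|\gtrsim l$.

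From $B_1G_1=(G_1^\dagger)^T(J^{-1}-E)$ we obtain $\|B_1G_1J\|\lesssim1$ and

$$B_1G_1JG_1^TB_1=B_1+(G_1^\dagger)^T(EJE-E)G_1^\dagger .$$

Since $p\ge1$, we have $\|\Lambda_1B_1^{-1}\|\lesssim1$. It follows that $\|Z_1J\|\lesssim1$ and $\|Z_1JZ_1^T-M_1\|\lesssim1$. The remaining blocks of $\tilde M$ and $M$ are $O(1)$. Deleting $\mathcal I_h$ only removes indices from the first group, so the same proof applies to the subscript $o$. □

The perturbation $\tilde M-M$ may be much larger than the gap $t_k-t_{k+1}$. The next lemma shows that an invariant perturbation acts near the gap mainly as a scalar shift.

**Lemma 3.** *Let $D$ be a fixed diagonal matrix on $\mathcal I_h$ with $|D_{jj}|\asymp2^i$ on $\mathcal S_i$. Let $F$ be invariant on $\mathcal I_h$, with $\operatorname{tr}F=0$ and $\|F\|\le\theta2^{h/2}$, where $\theta$ is sufficiently small. With probability at least $0.999$, there is a number $\gamma\in\mathbb C$, $|\gamma|\lesssim\theta^2h$, with the following property. For every $r\in\{0,\dots,h\}$ and every complex diagonal $D'$ satisfying*

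$$|D'_{jj}|\gtrsim2^i+2^r,\qquad |D'_{jj}-D_{jj}|\lesssim2^r+\frac{2^i}{h+1}\qquad(j\in\mathcal S_i),\tag{6}$$

*the matrix $D'+F+\gamma I$ is invertible, and*

$$\|(D'+F+\gamma I)^{-1}-D'^{-1}\|\lesssim\theta2^{-3r/2}.$$

**Proof.** Write $X[i]$ for the principal block of $X$ on $\mathcal I_i$. Write $X^{(i)}$ for its block with rows in $\mathcal S_i$ and columns in $\mathcal I_{i-1}$. For $i\ge1$, the matrix

$$T_i=(F^{(i)})^TD_{\mathcal S_i}^{-1}F^{(i)}$$

is invariant on $\mathcal I_{i-1}$. Let $\gamma_i$ be its trace divided by its order.

Apply lemma 1(d) to $F[i]$ and to $T_i[j]$, $j<i$, with $u=C(i+1)$. By a union bound, with probability at least $0.999$ we have, for all such $i$ and $j$,

$$\|F[i]\|\lesssim\theta2^{i/2},\qquad \|T_i\|\lesssim\theta^2,\qquad \|T_i[j]-\gamma_iI\|\lesssim\theta^2\sqrt{(2^j+i)/2^i}.$$

Put $\gamma=\sum_{i=1}^h\gamma_i$. The last bounds sum to $O(\theta^2)$ over $i>j$, so

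$$\Big\|\gamma I-\sum_{i>j}T_i[j]\Big\|\lesssim\theta^2(j+1).\tag{7}$$

Eliminate the shells $\mathcal S_h,\dots,\mathcal S_{r+1}$ from $D'+F+\gamma I$, in this order. Write the Schur complement on $\mathcal I_j$ as $D'[j]+F_j$. We claim that

$$\|F_j-F[j]\|\le\theta2^{j/4}\qquad(r\le j\le h).\tag{8}$$

This holds for $F_h=F+\gamma I$. Suppose it holds for all $i>j$. For these $i$, the pivot $\Pi_i=(D'[i]+F_i)_{\mathcal S_i}$ has an inverse of norm $O(2^{-i})$, and

$$F_{i-1}=F_i[i-1]-(F_i^{(i)})^T\Pi_i^{-1}F_i^{(i)}.$$

By (6) and (8), the subtracted term differs from $T_i$ by at most

$$C\theta^2\big(2^{-i/4}+2^{r-i}+(h+1)^{-1}\big).$$

These errors sum to $O(\theta^2)$. Together with (7), this gives $\|F_j-F[j]\|\lesssim\theta^2(j+1)$, which implies (8) for small $\theta$.

The elimination yields $D'+F+\gamma I=(I+L)^T\Pi(I+L)$. Here $\Pi$ has the diagonal blocks $D'[r]+F_r$ and $\Pi_i$, $i>r$, and $L$ has the block rows $\Pi_i^{-1}F_i^{(i)}$. Thus

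$$\|L\|\lesssim\theta2^{-r/2},\qquad \|\Pi^{-1}-D'^{-1}\|\lesssim\theta2^{-3r/2},\qquad \|D'^{-1}\|\lesssim2^{-r},$$

and the assertion follows. □

We now apply this to the resolvent of $\tilde M$. Removing rows to gain independence is a standard device in proofs of local laws for random matrices [2].

**Lemma 4.** *Let $P$ project onto the first $k$ coordinates. With probability at least $0.99$, we have $\|\tilde M-M\|\lesssim1$, a vertical line separates the $k$ eigenvalues of $\tilde M$ of largest real part from the others, and their spectral projector satisfies $\|\tilde P-P\|\lesssim\mathcal E$.*

**Proof.** *Step 1: an exact formula.* Choose $c_1>0$ so that the disc $|z-t|\le4c_1t$ has distance $\gtrsim t$ from zero and from the spectrum of $M_o$. On the event of lemma 2 for the subscript $o$, the Woodbury identity gives, in this disc,

$$W(z):=(J_o^{-1}-Z_o^TZ_o/z)^{-1}=J_o+J_oZ_o^T(z-\tilde M_o)^{-1}Z_oJ_o=J_o+O(1/t).$$

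So $W$ is analytic and bounded, and $|\operatorname{tr}W(z)|\asymp l$. It depends only on $G_o$, which is independent of $G_w$. Apply lemma 1(c) on the boundary circle, then Cauchy's formula and Markov's inequality. Except with probability $0.001$,

$$\sup_{|z-t|\le3c_1t}\|G_wW(z)G_w^T-l^{-1}(\operatorname{tr}W(z))I\|\lesssim\sqrt{k/l}.$$

Hence $\Phi(z)=(G_wW(z)G_w^T)^{-1}$ is analytic and bounded there. Let $\phi(z)$ be its trace divided by its order. For $|z-t|\le2c_1t$,

$$\|\Phi(z)-\phi(z)I\|\lesssim\sqrt{k/l},\qquad \|\Phi'(z)\|\lesssim1/t.\tag{9}$$

We have $J^{-1}-Z^TZ/z=W(z)^{-1}+G_w^T(B_w-\Lambda_w^2/z)G_w$. Two more applications of the Woodbury identity give

$$[(z-\tilde M)^{-1}]_{ww}=z^{-1}I+z^{-2}\Lambda_w\big(B_w-\Lambda_w^2/z+\Phi(z)\big)^{-1}\Lambda_w,\tag{10}$$

where $z-\tilde M$ is invertible whenever the matrix inverted on the right is.

*Step 2: the separating line.* For bounded $a\in\mathbb C$, let $f_a(x)=x/(1+ax^{-p})$. For real $x\asymp t$,

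$$f_a(x)=x+O(1),\qquad f_a'(x)=1+O(1/t),\qquad \partial_af_a(x)=O(t^{1-p}).$$

The map $z\mapsto f_{\phi(z)}(t)$ is therefore a contraction of the disc $|z-t|\le c_1t$. Its fixed point is $z_0=t+O(1)$. Put

$$\delta=t^p/k,\qquad D=\delta^{-1}(B_w-\Lambda_w^2/t),\qquad F=\delta^{-1}\big(\Phi(z_0)-\phi(z_0)I\big),$$

with $F=0$ outside the events of step 1. Replacing $G_w$ by $OG_w$ conjugates $\Phi$ by $O$, and leaves those events, $\phi$ and $z_0$ unchanged. So $F$ is invariant. By (9), lemma 3 applies with $\theta=C\varepsilon$. Take its number $\gamma$ and set

$$a=\phi(z_0)-\delta\gamma,\qquad z_1=f_a(t).$$

Since $|\delta\gamma|\lesssim t^{-p}(k/l)\log k$, the number $a$ is bounded. Moreover, $|z_1-z_0|\lesssim(t/k)\log k$.

Let $M'$ be obtained from $M$ by replacing $t_j$ with $f_a(t_j)$ for $j\in\mathcal I_h$. For these $j$,

$$f_a(t_j)-z_1=(t_j-t)(1+O(1/t)).\tag{11}$$

Thus $P$ is the spectral projector of $M'$ for the half-plane $\operatorname{Re}z>\operatorname{Re}z_1$.

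*Step 3: comparison of the resolvents.* Let $z=z_1+\mathrm iy$ with $|y|\le c_1t$. Put $v=1+k|y|/t$, and choose $r\in\{0,\dots,h\}$ with $2^r\asymp v$. Define

$$D'=\delta^{-1}(B_w+aI-\Lambda_w^2/z)=\delta^{-1}\Lambda_w^2\big((M_w')^{-1}-z^{-1}I\big).$$

By (11), $|D'_{jj}|\asymp(k/t)|z-f_a(t_j)|\gtrsim2^i+v$ on $\mathcal S_i$. Since $1/z_1=1/t+at^{-p-1}$,

$$D'_{jj}-D_{jj}=\delta^{-1}\Big[a\big(1-(t_j/t)^{p+1}\big)+t_j^{p+1}(z_1^{-1}-z^{-1})\Big]=O(t^{-p}2^i+v).$$

As $t^{-p}\lesssim1/\log k$, condition (6) holds.

The matrix inverted on the right of (10) equals

$$\delta\big[D'+F+\gamma I+\delta^{-1}(\Phi(z)-\Phi(z_0))\big].$$

By (9), the last term in the bracket is $O(t^{-1}(v+\log k))$, which is a small multiple of $v$. Replacing the bracket by $D'$ turns the right side of (10) into $(z-M'_w)^{-1}$. Lemma 3 and a Neumann series now show that the $ww$ block of

$$\Delta(y)=(z-\tilde M)^{-1}-(z-M')^{-1}$$

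has norm at most

$$\frac{Ck}{t}\Big(\frac{\varepsilon}{v^{3/2}}+\frac1{tv}+\frac{\log k}{tv^2}\Big).\tag{12}$$

They also show that the block (10) has norm $O(k/(tv))$.

From now on, assume also that $\|\tilde M-M\|\lesssim1$, as in lemma 2. The off-diagonal blocks of $z-\tilde M$ are $O(1)$. Its diagonal block outside $\mathcal I_h$ has the inverse $(z-M_o)^{-1}+O(t^{-2})$, of norm $O(1/t)$. By block inversion, the other blocks of $\Delta(y)$ are $O(k/(t^2v)+t^{-2})$. Since $v\lesssim k$, the bound (12) holds for all of $\Delta(y)$.

For $|y|>c_1t$ we have $\|\Delta(y)\|\lesssim y^{-2}$, because $\tilde M$ and $M'$ are both within $O(1)$ of the real diagonal matrix $M$.

Let $\tilde P$ be the spectral projector of $\tilde M$ for $\operatorname{Re}z>\operatorname{Re}z_1$. Integration along the line gives

$$\|\tilde P-P\|\le\frac1{2\pi}\int_{\mathbb R}\|\Delta(y)\|\,dy\lesssim\varepsilon+t^{-1}\log k\lesssim\mathcal E.$$

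This is less than one, so $\tilde P$ has rank $k$. □

**Theorem 1.** *Assume (1) and (4). With probability at least $0.99$, the output of algorithm 1 (with $\nu=2q-2$) or algorithm 2 (with $\nu=2q-1$) satisfies*

$$\sigma_k\|R-A_k^\dagger\|\le C\Big[\frac{k}{\sqrt l}\Big(\frac kl\Big)^{\alpha\nu}+\Big(\frac kl\Big)^\alpha\log k\Big].$$

**Proof.** We work on the event of lemma 4, and begin with algorithm 1. Let $P_U$ and $P_V$ be the projectors onto the leading $k$ left and right singular vectors of $A$, and use tildes for $\tilde A$. Lemma 4 gives $\|\tilde P_V-P_V\|\lesssim\mathcal E$ and

$$\|A-\tilde A\|^2=\|A^TA-\tilde A^T\tilde A\|\lesssim(\rho\sigma_k)^2.$$

Hence $\tilde\sigma_k\ge\sigma_k/2$. From $\tilde U_k=\tilde A\tilde V_k\tilde\Sigma_k^{-1}$ we get

$$\|(I-P_U)\tilde U_k\|\le\big(\sigma_{k+1}\|(I-P_V)\tilde V_k\|+\|A-\tilde A\|\big)/\tilde\sigma_k\lesssim\mathcal E.$$

Each term on the right of the identity

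$$\tilde A_k^\dagger-A_k^\dagger=\tilde A_k^\dagger(I-P_U)-(I-\tilde P_V)A_k^\dagger-\tilde A_k^\dagger(\tilde A-A)A_k^\dagger$$

is therefore $O(\mathcal E/\sigma_k)$.

For algorithm 2, define $\tilde M_k^\dagger$ and $M_k^\dagger$ as in its step 4. For $x$ in the range of $\tilde P$,

$$\|\tilde Mx\|\ge t_k\|Px\|-C\|x\|\ge t_k\|x\|/2.$$

Thus $\|\tilde M_k^\dagger\|\lesssim1/t$, and

$$\tilde M_k^\dagger-M_k^\dagger=\tilde M_k^\dagger(\tilde P-P)+(\tilde P-P)M_k^\dagger-\tilde M_k^\dagger(\tilde M-M)M_k^\dagger=O(\mathcal E/t).$$

The eigenvector of $\mathcal M$ for $\sigma_j$ is $(u_j^T,v_j^T)^T/\sqrt2$, so the lower left block of $\mathcal M_k^\dagger$ is $A_k^\dagger/2$. Undoing the scaling completes the proof. □

## 4. Lower bounds

We show that even the single coefficient $|u_k^Tb|$ cannot be found more accurately. The idea is to rotate the coordinates $k$ and $k+1$ and to hide the effect in the coordinates of $O(l)$ smaller singular values.

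Here $\alpha>0$ and $q\ge1$ are arbitrary, $1\le k\le l$, and $n\ge Cl$. We may assume $m=n$, since zero rows can be appended to $A$ and $b$.

Let $N=C_0l$, where $C_0$ is a large multiple of $2q+1$. Define a random vector $\beta\in\mathbb R^n$ as follows:

- $(\beta_k,\beta_{k+1})=\sqrt N(\zeta_1,\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard Gaussians;
- the entries $\beta_j$, $N<j\le2N$, are further independent standard Gaussians;
- all other entries vanish.

With independent Haar orthogonal matrices $U$ and $V$, take

$$A=U\Sigma V^T,\qquad b=U\beta.\tag{13}$$

Let $\Omega_1,\Omega_2$ be independent standard Gaussian $n\times ql$ matrices. Put $G_1=U^T[\Omega_1,b]$ and $G_2=V^T\Omega_2$. For a two-sided method, set $(d_1,d_2)=(q,q)$. For a one-sided method, set $(d_1,d_2)=(q-1,q)$ if its first pass uses $A$, and $(q,q-1)$ otherwise.

Call a triple $(a,a',e)$, with $a,a'\in\{1,2\}$, *admissible* if $0\le e\le d_a+d_{a'}$ and $e\equiv a-a'\pmod2$. For both types of method, every admissible triple satisfies

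$$e=d_a+d_{a'}\quad\text{or}\quad e\le\nu.\tag{14}$$

Let $\mathcal G$ be the collection of the matrices $G_a^T\Sigma^eG_{a'}$ over all admissible triples.

The first lemma adapts the block Krylov reduction of Chewi et al [4] to passes of width $l$; see also [1, 6].

**Lemma 5.** *Let $\varphi$ be a real output of a method applied to (13). There is a function $\varphi'$ of $\mathcal G$ and of independent randomness such that $(\varphi,|u_k^Tb|,\|b\|)$ and $(\varphi',|u_k^Tb|,\|b\|)$ have the same law.*

**Proof.** Condition on the seed of the method. Split each $\Omega_a$ into $q$ groups of $l$ columns. We construct lists $\mathcal K_i$ of left and right vectors, starting from the list $\mathcal K_0$ that contains only the left vector $b$.

To obtain $\mathcal K_i$, first append the $i$th group of $\Omega_1$ as left vectors and that of $\Omega_2$ as right vectors. Then append $A^Ty$ as a right vector for every left vector $y$, and simultaneously $Ax$ as a left vector for every right vector $x$. If $i=1$ and the method is one-sided, append only the kind of product used by its first pass. Let $\mathcal L_i$ and $\mathcal R_i$ be the spans of the left and right vectors. Their dimensions are $O(l)$.

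The joint law of $(A,\mathcal K_i)$ is invariant under rotations of the left and right spaces. Averaging over these rotations gives an equivariant version of the conditional law of $A$ given $\mathcal K_i$. This conditional law is therefore unchanged by $A\mapsto S_1AS_2^T$, whenever the orthogonal matrices $S_1$ and $S_2$ fix $\mathcal L_i$ and $\mathcal R_i$ pointwise.

We claim that there are orthogonal matrices $O_1,O_2$, determined by $\mathcal K_i$, with two properties:

1. The pair $(O_1AO_2^T,O_1b)$ has the law (13).
2. On this pair, the queries and answers of the first $i$ passes are determined by $\mathcal K_i$, and lie in $O_1\mathcal L_i$ or $O_2\mathcal R_i$ according to their side.

For $i=0$ take identity matrices. Given the claim for $i$, the next queries $X,Y$ are determined by $\mathcal K_i$. Almost surely, the next Gaussian groups add $l$ dimensions to each of $\mathcal L_i$ and $\mathcal R_i$. Using these groups and $\mathcal K_i$, choose $S_1,S_2$ as above so that the columns of $S_1^TO_1^TY$ and $S_2^TO_2^TX$ lie in the enlarged spans.

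Replace $O_a$ by $O_aS_a$. The new groups are independent of $(A,\mathcal K_i)$, so property 1 persists. The first $i$ passes are unchanged, and the new answers can be read from $\mathcal K_{i+1}$. This proves the claim.

The rotations preserve $|u_k^Tb|$ and $\|b\|$, so we may take the output to be a function of $\mathcal K_q$. Each vector in this list is $U$ or $V$ times a column of $\Sigma^jG_a$ with $j\le d_a$. The matrices $U,V$ are Haar and independent of $(G_1,G_2)$. Given $(G_1,G_2)$, the law of the list therefore depends only on the Gram matrices of its left and right vectors. Both are determined by $\mathcal G$. □

Let $X_a$ consist of rows $k$ and $k+1$ of $G_a$, and let $Y_a$ consist of rows $N+1,\dots,2N$. Put $\Theta=\operatorname{diag}(\sigma_j/\sigma_N)_{N<j\le2N}$. Let $K_{a'}$ be the matrix with block columns $\Theta^eY_a$, over all $(a,e)$ for which $(a,a',e)$ is admissible.

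**Lemma 6.** *If $C_0$ is large enough, then with probability at least $0.99$ both $K_1$ and $K_2$ have full column rank and smallest singular value at least $c_0\sqrt N$, where $c_0>0$ is a constant.*

**Proof.** The constants in this proof do not depend on $C_0$. Fix a unit vector $x$. The entries of $K_{a'}x$ are independent centred Gaussians, with variances

$$s_j=\sum_a\|\pi_a(\Theta_{jj})\|^2\lesssim1.$$

Here the $\pi_a$ are vector polynomials of degree at most $2q$, whose coefficients are the blocks of $x$.

Partition the indices into progressions of length $2q+1$ and step $N/(2q+1)$. By (1), the nodes $\Theta_{jj}\in(0,1]$ in each progression are separated by a positive constant. Their Vandermonde matrix has a bounded inverse, so $\sum_js_j\ge cN$.

Bernstein's inequality gives $\|K_{a'}x\|^2\ge cN/2$, except with probability $2e^{-c'N}$. By lemma 1(a), $\|K_{a'}\|\lesssim\sqrt N$, except with probability $4e^{-N/2}$. A net of the unit sphere with sufficiently small constant mesh has $e^{O(l)}$ points. A union bound proves the lemma for large $C_0$. □

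The next lemma is the main step. Like the van Trees inequality, which Wahl [16] used along rotations for principal component analysis, it rests on integration by parts. Our observations are noiseless, so we need a vector field that preserves them exactly.

**Lemma 7.** *For every function $\varphi'$ of $\mathcal G$ and of independent randomness,*

$$\mathbb P\big(\big|\varphi'-|\zeta_1|\big|\le c\min\{1,\varepsilon\}\big)\le0.05.$$

**Proof.** *Step 1: a field that preserves $\mathcal G$.* Put

$$\tau=\frac{\sigma_{k+1}}{\sigma_k},\quad \varrho=\frac{\sigma_N}{\sigma_k}\asymp\rho,\quad S=\begin{bmatrix}1&0\\0&\tau\end{bmatrix},\quad T_a=S^{-d_a}\begin{bmatrix}0&1\\-1&0\end{bmatrix}S^{d_a}.$$

We vary only $X_a$ and $Y_a$. Their contribution to $\sigma_k^{-e}G_a^T\Sigma^eG_{a'}$ is

$$X_a^TS^eX_{a'}+\varrho^eY_a^T\Theta^eY_{a'}.\tag{15}$$

Take the velocities $\dot X_a=T_aX_a$. The first term of (15) then has the derivative $X_a^T\Delta^e_{aa'}X_{a'}$, where

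$$\Delta^e_{aa'}=T_a^TS^e+S^eT_{a'}=(\Delta^e_{a'a})^T.$$

This matrix vanishes if $e=d_a+d_{a'}$. It also vanishes at $\tau=1$, so it is always $O(1/k)$ by (1). In view of (14),

$$\varrho^{-e}\|\Delta^e_{aa'}\|\lesssim\lambda:=\varrho^{-\nu}/k,\qquad \lambda\sqrt N\asymp1/\varepsilon.\tag{16}$$

Now take $\dot Y_a=H_aX_a$, where the matrices $H_a\in\mathbb R^{N\times2}$ satisfy

$$Y_a^T\Theta^eH_{a'}=-\tfrac12\varrho^{-e}X_a^T\Delta^e_{aa'}\tag{17}$$

for all admissible triples. For fixed $a'$, these equations have the form $K_{a'}^TH_{a'}=E_{a'}$, where $E_{a'}$ is linear in $(X_1,X_2)$. Where $K_{a'}$ has full column rank, choose

$$H_{a'}=K_{a'}(K_{a'}^TK_{a'})^{-1}E_{a'}.$$

By (17) for $(a,a',e)$ and $(a',a,e)$, the second term of (15) has the derivative $-X_a^T\Delta^e_{aa'}X_{a'}$. The derivative of $\mathcal G$ is therefore zero.

Let $g$ be the standard Gaussian vector formed by $\zeta_1,\zeta_2$ and all other random entries of $G_1,G_2$. In these coordinates, let $\xi_X$ and $\xi_Y$ be the fields given by $\dot X$ and $\dot Y$. Let $\chi\in[0,1]$ be a Lipschitz function of $\min_a\sigma_{\min}(K_a)/\sqrt N$, equal to zero below $c_0/2$ and to one above $c_0$. Define

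$$\xi=\zeta_1\zeta_2\,\chi\,(\xi_X+\xi_Y).$$

This field preserves $\mathcal G$. Since $T_1$ gives $\dot\zeta_1=\tau^{d_1}\zeta_2$, it also satisfies

$$\langle\xi,\nabla|\zeta_1|\rangle=\tau^{d_1}\chi\,|\zeta_1|\,\zeta_2^2\ge0.\tag{18}$$

*Step 2: the size of the field.* Write $\partial^*\xi=\langle g,\xi\rangle-\operatorname{div}\xi$. For locally Lipschitz $f$ and $\xi$ that grow at most polynomially, together with their derivatives, we have [13, section 1.3]

$$\mathbb E\langle\xi,\nabla f\rangle=\mathbb E(f\,\partial^*\xi),\qquad \mathbb E(\partial^*\xi)^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_F^2.\tag{19}$$

The field $\xi_X$ has zero divergence and does not change $\chi$. The quantity $\langle g,\xi_X\rangle$ is a sum of $O(l)$ independent products of two independent standard Gaussians, with coefficients $\tau^{d_a}-\tau^{-d_a}=O(1/k)$. Hence

$$\mathbb E|\partial^*(\zeta_1\zeta_2\chi\xi_X)|\lesssim1+\sqrt l/k\le1+1/\varepsilon.$$

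For $\xi_Y$, put $x=\|X_1\|_F+\|X_2\|_F$. Every fixed moment of $x/\sqrt N$ is bounded. Where $\chi>0$, (16) gives

$$\|E_a\|_F\lesssim\lambda x,\qquad \|H_a\|_F\lesssim\lambda x/\sqrt N,\qquad \|\xi_Y\|\lesssim\lambda x^2/\sqrt N.$$

With subscripts omitted, the differential of $H$ with respect to $Y$ is

$$dH=(I-KK^\dagger)\,dK\,(K^TK)^{-1}E-(K^\dagger)^T(dK)^TH.$$

As a linear map of $dY$, it has norm $O(\lambda x/N)$ and rank at most $2N$. The Jacobian of $\xi_Y$ with respect to $Y$ thus has Frobenius norm $O(\lambda x^2/\sqrt N)$.

The derivative of $\xi_Y$ with respect to one entry of $X_1$ or $X_2$ has norm $O(\lambda x/\sqrt N)$. There are $O(N)$ such entries. Two of them are $\sqrt N$ times a coordinate of $g$, and the others are coordinates of $g$. This part of the Jacobian therefore has Frobenius norm $O(\lambda x)$.

The factor $\zeta_1\zeta_2\chi$ and its gradient are $O(1+\zeta_1^2+\zeta_2^2)$. By (19), $\mathbb E|\partial^*(\zeta_1\zeta_2\chi\xi_Y)|\lesssim\lambda\sqrt N$. Altogether,

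$$\mathbb E|\partial^*\xi|\lesssim1+1/\varepsilon.\tag{20}$$

*Step 3: conclusion.* Condition on the independent randomness. For $r>0$, choose a smooth nondecreasing function $\psi$ with bounded derivative, such that $|\psi|\le2r$ and $\psi'\ge1$ on $[-r,r]$. If $\varphi'$ is a smooth compactly supported function of $\mathcal G$, apply (19) to $f=\psi(|\zeta_1|-\varphi')$. By (18) and (20),

$$\mathbb E\big[\psi'(|\zeta_1|-\varphi')\,\chi\,|\zeta_1|\zeta_2^2\big]\le Cr(1+1/\varepsilon).$$

Approximation in probability and dominated convergence extend this to every measurable $\varphi'$. Choose an absolute constant $u>0$ with $\mathbb P(|\zeta_1|\zeta_2^2<u)\le0.01$. By lemma 6,

$$\mathbb P\big(\big|\varphi'-|\zeta_1|\big|\le r\big)\le0.02+Cu^{-1}r(1+1/\varepsilon).$$

Taking $r=c\min\{1,\varepsilon\}$ proves the lemma. □

**Theorem 2.** *Fix singular values satisfying (1), with any $\alpha>0$. Let $1\le k\le l$ and $n\ge Cl$. For every $q$-pass method of width $l$ with a real output $\varphi$, there are a matrix $A$ with these singular values and a vector $b\ne0$, orthogonal to $u_1,\dots,u_{k-1}$, such that*

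$$\big|\varphi-|u_k^Tb|\big|\ge c\min\{1,\varepsilon\}\,\|b\|$$

*with probability at least $0.9$. Consequently, for every such method with a vector output $\hat x$, there is such a pair for which, with probability at least $0.9$,*

$$\|\hat x-x_k\|\ge c\min\Big\{1,\frac{k}{\sqrt l}\Big(\frac kl\Big)^{\alpha\nu}\Big\}\frac{\|b\|}{\sigma_k}.\tag{21}$$

**Proof.** For the random pair (13), we have $|u_k^Tb|=\sqrt N|\zeta_1|$ and $\mathbb E\|b\|^2=3N$. Thus $\|b\|^2\le60N$ with probability at least $0.95$. Lemmata 5 and 7 give the first inequality with probability at least $0.9$, taken over the pair and the seed. It then holds with this probability for some fixed pair. For (21), take $\varphi=\sigma_k\|\hat x\|$ and note that $\sigma_k\|x_k\|=|u_k^Tb|$. □

We can now combine the two bounds. Fix the singular values, the number of passes and the type of method. Let $l_*(k,\eta)$ be the least width for which some method achieves

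$$\|\hat x-x_k\|\le\eta\|b\|/\sigma_k$$

with probability at least $0.9$, for every $A$ with these singular values and every $b$.

**Theorem 3.** *Assume (1) and $\alpha\nu>1$. Put $\omega=1/(2\alpha\nu+1)$ and $l_0=k(k/\eta^2)^\omega$. There are positive constants $k_0,\eta_0,C$ such that*

$$l_*(k,\eta)\asymp l_0\qquad\text{whenever}\quad k\ge k_0,\quad k^{-\alpha\omega}\le\eta\le\eta_0,\quad n\ge Cl_0.$$

*Algorithm 1 attains this order among one-sided methods, and algorithm 2 among two-sided methods.*

**Proof.** By (3), $\varepsilon=\eta(l_0/l)^{\alpha\nu+1/2}$. Since $\nu\ge1$, we have $2\alpha\omega<1$. For $l\ge l_0$, it follows that

$$\frac{\rho\log k}{\eta}\le\eta^{2\alpha\omega-1}k^{-\alpha\omega}\log k\le k^{-2\alpha^2\omega^2}\log k,$$

which tends to zero. Theorem 1 therefore gives accuracy $\eta$ when $l$ is a sufficiently large constant multiple of $l_0$.

Conversely, take $l=\lfloor c'l_0\rfloor$, which is at least $k$ for large $k_0$. If $c'$ and $\eta_0$ are small, the right side of (21) exceeds $\eta\|b\|/\sigma_k$. No method of this or any smaller width then meets the requirement. □

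**Remark 4.1.** Since $\|x_k\|\le\|b\|/\sigma_k$, the lower bound also applies to the relative error $\|\hat x-x_k\|/\|x_k\|$, the type of error estimated in [18]. Moreover, the law of algorithm 1 is equivariant under rotations. For this algorithm, every matrix satisfying (1) with $n\ge Cl$ has a right-hand side for which (21) holds.

**Remark 4.2.** If $\hat u$ is within $\eta$ of $\pm u_k$, then $|\hat u^Tb|$ is within $\eta\|b\|$ of $|u_k^Tb|$. So theorem 2 also limits the computation of single singular vectors. Conversely, the projector bounds in the proof of theorem 1, applied at $k-1$ and $k$, recover $u_k$. For $\alpha>1/2$, the two-pass RSVD with $l$ columns thus resolves $u_k$ to a fixed small accuracy up to indices of order $l^{(4\alpha+1)/(4\alpha+2)}$, and fails for larger $k\le l$. This is a vanishing fraction of the $l$ vectors it returns.

## 5. Concluding remarks

Under (1), and in the range of theorem 3, we have found the optimal width for computing the TSVD solution in a fixed number of passes. The RSVD method of [18] is optimal among one-sided two-pass methods. Multiplying by both $A$ and $A^T$ in each pass improves the exponent. No fixed number of passes permits a width proportional to $k$.

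These are worst-case statements about reproducing $x_k$. They cover its norm, which enters the discrete L-curve, and the coefficient $|u_k^Tb|/\sigma_k$, which enters the quasi-optimality rule. They do not say that a narrower sketch must approximate the unknown exact solution poorly, so they are consistent with the experiments in [18]. We have not optimized the constants or tested algorithm 2 in floating-point arithmetic. The optimal width for tolerances below $k^{-\alpha/(2\alpha\nu+1)}$ is also not determined here.
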